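# Learning from Aggregated Data: How Many Bags Does a Model Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Platforms that protect user labels often release only their sums over bags of examples. Chen, Fu, Karbasi and Mirrokni showed that curated bags lose nothing when the model is additive, and they gave a risk bound for random bags. We ask how many bags an arbitrary model needs when the bags are chosen as well as possible, adaptivity included. We answer this question for fixed-design regression with square loss, for every bounded model class and every set of feature vectors. The answer depends on the covariance eigenvalues of priors on the class. In the agnostic case it is governed by the sum of their square roots, and in the well-specified case by the sum of the largest ones. The upper and lower bounds differ only by factors polynomial in the logarithms of the sample size and the covering number. The upper bounds use random bags drawn from a curated kernel, and they also cover binary labels. As consequences, regression trees have risk $\widetilde\Theta(1/\sqrt{nB})$ from $B$ bags of $n$ examples in the well-specified case, no curation substantially improves on random bags for small neural networks, and predicting outside the model can reduce the number of bags to about its square root.

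## 1 Introduction

In private advertising measurement, a learner typically sees the features of each example but receives labels only as totals over groups, called bags. The designer must decide how many totals to release and which examples to group.

Chen, Fu, Karbasi and Mirrokni [1] compared two designs. *Curated bags* collect the examples that agree on selected features. They determine the exact gradient of a semilinear loss for a generalized additive model, using one bag for each value of each feature cross. *Random bags* apply to any model, at a statistical cost. These results leave open what the best bags are for a model that is not additive. They also leave open whether an additive model with extra structure needs all its curated bags.

We allow every way of choosing bags and characterize how many are needed. Our results are as follows.

- **Agnostic learning.** Two geometric parameters of the class determine the number of bags needed for excess risk $\epsilon$, within a factor $O(d\log^4 n)$, where $d$ is a logarithmic covering number (Theorem 1). Both bounds hold at the same $\epsilon$ and on the same features.
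- **Well-specified learning.** The error attainable from $B$ bags is determined by how widely a prior on the class can spread while its top $B$ covariance eigenvalues have a small sum (Theorem 2).
- **Rates for standard models.** We obtain rates that are tight up to logarithms for thresholds, trees, sparse additive models and small networks (Corollary 1). These examples show that adaptivity, curation and prediction outside the class are each necessary.

Appendix A comments on societal impact, and Appendices B–E contain the longer proofs.

## 2 Related Work

Bounds for random bags were developed by Busa-Fekete et al. [2], Li et al. [3], Busa-Fekete et al. [4] and Applebaum et al. [5]. For square loss and a finite class, the last two papers use $\widetilde O(\log|\mathcal H|/\epsilon)$ bags in the well-specified case and $\widetilde O(\log|\mathcal H|/\epsilon^2)$ bags in general. They treat disjoint random bags and population risk, and their lower bounds concern particular hard classes. We treat freely chosen bags and in-sample risk, and our lower bounds apply to each class. Javanmard et al. [6] and Agarwal et al. [7] optimize bags for specific estimators in linear and generalized linear models.

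Bag totals are linear measurements, so the problem is related to adaptive sensing. Our Lemma 2 is the chain-rule argument used by Arias-Castro, Candès and Davenport [8]. Hiding a spike in a Gaussian background is standard in sparse recovery [9]. Krishnamurthy [10] treats arbitrary finite signal sets under non-interactive coordinate sampling and asks for general theories of interactive and compressive observation. We give such a theory for squared error when all measurements are taken from one noisy vector.

Several other ingredients have earlier sources. Leaving a nonconvex class to obtain fast rates is the idea behind Audibert's star algorithm [11] and $Q$-aggregation [12]. The duality in Lemma 3 is an equivalence theorem of optimal design [13], and it also appears in private mean estimation [14]. Counting the surviving distant pairs of hypotheses comes from Dasgupta's analysis of active learning [15]. To our knowledge, the two characterizations and the algorithms attaining them are new.

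## 3 Agnostic Learning from Adaptively Chosen Bags

Write $\|\cdot\|$ for the Euclidean or operator norm, and let $\|u\|_Q^2=u^\top Qu$. Negative powers of a positive semidefinite matrix are taken on its range. Logarithms are natural.

### 3.1 Labels, Losses and Bags

Fix the features of $n\ge4$ examples. Identifying each model with its vector of predictions gives a nonempty class $\mathcal H\subseteq[-1,1]^n$. The labels are $y=\eta+\xi$, where $\eta$ is unknown and
$$\mathbb E e^{\langle a,\xi\rangle}\le e^{\|a\|^2/2}\qquad\text{for all }a\in\mathbb R^n. \tag{1}$$
This includes standard Gaussian noise and independent binary labels. The noise is drawn only once.

We use semilinear losses, whose total risk, up to a constant, is
$$\Phi(f)=\sum_{i=1}^n\big(\psi(f_i)-\eta_if_i\big).$$
Assume $|\psi'(0)|\le1$, $0\le\psi''\le1$ on $\mathbb R$, and $\psi''\ge\alpha>0$ on $[-1,1]$. Square loss has $\psi(x)=x^2/2$, and log loss has $\psi(x)=\log(1+e^x)$. The *excess risk* of $f\in\mathbb R^n$ is $(\Phi(f)-\inf_{\mathcal H}\Phi)/n$. Constants $C,C_1,\dots$ depend only on $\alpha$.

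A learner with $B$ bags chooses sets $X_1,\dots,X_B\subseteq[n]$ and receives the totals $\sum_{i\in X_j}y_i$. Each choice may depend on the features, internal randomness and earlier totals. Bags may overlap, as they do in both procedures of [1].

**Definition 1 (Bag complexity).** $B^*(\epsilon)$ is the least $B\ge1$ for which some learner with $B$ bags has excess risk at most $\epsilon$ with probability at least $0.9$, for every $\|\eta\|\le n^2$ and every noise satisfying (1).

Fix a finite $n^{-3}$-net $\mathcal H_0\subseteq\mathcal H$ in Euclidean norm, and put
$$d=\log(n|\mathcal H_0|).$$
We may take $d\le\log(n|\mathcal H|)$ for a finite class, and $d=O(k\log n)$ for a class of pseudo-dimension $k$ [16]. With individual labels, the usual benchmark for square loss is excess risk $O(d/n)$ [12].

### 3.2 Kernel Bags

Our learners construct all their bags by the following procedure.

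> **Algorithm 1: $\mathsf{KernelBags}(Q,b)$**, for an $n\times n$ matrix $0\preceq Q\preceq I$.
>
> 1. Draw $\Gamma\in\{\pm1\}^{n\times b}$ uniformly and set $G=Q^{1/2}\Gamma$. Request the bag $[n]$.
> 2. For each column $g$ of $G$, let $k_i=\lfloor n^3(g_i+n)\rfloor$. For each binary digit, request the set of $i$ for which that digit of $k_i$ is one, or its complement, whichever is larger.
> 3. For each column, return $n^{-3}\sum_i k_iy_i-n\sum_i y_i$.

When $Q=I$, the nontrivial bags are random halves of the data. When $Q$ projects onto the functions of a feature cross, every bag is a union of curated bags.

**Proposition 1.** Algorithm 1 uses $O(b\log n)$ bags, each of size at least $n/2$. If $\|y\|_1\le n^3$, it returns $G^\top y+e$ with $\|e\|_\infty\le1$.

*Proof.* Each column has $\|g\|\le\sqrt n$, so $0\le k_i\le2n^4$ and there are $O(\log n)$ digits. Given the total over $[n]$, the total over a set determines the total over its complement. The requested totals therefore determine $\sum_i k_iy_i$. The rounding error is at most $n^{-3}\|y\|_1$. ∎

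### 3.3 The Number of Bags for an Arbitrary Model

A *prior* $\pi$ is a finitely supported distribution on $\mathcal H$. Its covariance matrix is $\Sigma_\pi$.

**Definition 2 (Local trace width).** Let
$$\tau(r)=\sup\big\{\operatorname{tr}\Sigma_\pi^{1/2}:\operatorname{diam}(\operatorname{supp}\pi)\le r\big\},$$
$$\kappa_1(t)=\sup_{r\ge t}\frac{\tau(r)^2}{r^4},\qquad \kappa_2(t)=\sup_{r\ge t}\frac{\tau(r)}{r}.$$

**Theorem 1 (Agnostic bag complexity).** Let $t=\sqrt{n\epsilon}$ and suppose $t^2\ge Cd\log n$. For square loss and every class $\mathcal H$,
$$\frac{\kappa_1(t)+\kappa_2(t)}{1000}\ \le\ B^*(\epsilon)\ \le\ C\Big(d+d\,\kappa_1(t)+\sqrt d\,\kappa_2(t)\Big)\log^4n .$$
The upper bound holds for every loss in Section 3.1 and uses only bags of size at least $n/2$. The lower bound holds with Gaussian noise, even if the learner may request sums with arbitrary real weights.

The term $\kappa_1$ is the cost of label noise, and $\kappa_2$ is the cost of misspecification. If $\mathcal H$ lies in a $p$-dimensional space, then $\tau(r)\le r\sqrt p$, so
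$$B^*(\epsilon)=\widetilde O\Big(d+\frac{dp}{n\epsilon}+\sqrt{dp}\Big).$$
An additive model with $p$ curated bags lies in such a space and has $d=O(p\log n)$. The bound thus recovers the count $\widetilde O(p)$ of [1], and it can be much smaller when $d\ll p$.

The learner obtains its kernels from the next lemma.

**Lemma 1 (Local kernel).** Suppose $S=\{h\in\mathcal H_0:\|h-f\|\le r\}$ is nonempty. There is a matrix $Q=Q(f,r)$ with
$$0\preceq Q\preceq I,\qquad \operatorname{tr}Q\le2+2\tau(2r)^2/r^2,$$
such that every $h\in S$ satisfies $h-f=Q^{1/2}x_h$ for some $\|x_h\|\le\sqrt2\,r$.

The algorithm rests on an alternative. If the measured residuals are small, they accurately identify a hypothesis to move toward. If they are too large for that, then fitting the residuals themselves gains more than any hypothesis could.

For sufficiently large constants $C_1$ and $C_2$, set
$$L=C_1d\log n,\qquad b=\big\lceil C_2\big(L+L\kappa_1(t)+\sqrt L\,\kappa_2(t)\big)\big\rceil,\qquad\gamma=\sqrt{12L/b}.$$
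Let $\mathcal R=\{t,2t,4t,\dots\}$, ending at the first value that is at least $2\sqrt n$. Let $T=\lceil\log_{4/3}(2n^3)\rceil$.

> **Algorithm 2: Agnostic learning from kernel bags.**
>
> Start at a fixed $f\in\mathcal H_0$. Repeat the following $T$ times, then return $f$.
>
> 1. For each $r\in\mathcal R$ whose set $S$ in Lemma 1 is nonempty, run $\mathsf{KernelBags}(Q(f,r),b)$. Subtract $G^\top\psi'(f)$ from its output to get $w$. Put $s=\|w\|/\sqrt b$ and $q=b+\operatorname{tr}Q(f,r)$.
> 2. For each such $r$ and each $h\in S$, write $u=h-f$ and compute
> $$P_{r,h}=\frac{\langle\Gamma^\top x_h,w\rangle}{2b}-\sum_i\Big[\psi\big(f_i+\tfrac{u_i}2\big)-\psi(f_i)-\psi'(f_i)\tfrac{u_i}2\Big]-\gamma r(s+\sqrt q).$$
> 3. For each such $r$, put $v_r=Gw/(36q)$. Let $J_r=bs^2/(144q)$ if $s\ge16\sqrt q$, and $J_r=0$ otherwise.
> 4. Let $P=\max(0,\max_{r,h}P_{r,h})$ and $J=\max_rJ_r$. If $J>4P$, stop and return $f+v_r$ for a maximizing $r$. Otherwise, if $P>0$, replace $f$ by $(f+h)/2$ for a maximizing $h$.

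## 4 Learnability Under a Well-Specified Model

Now suppose $\eta\in\mathcal H$. The excess square risk is then $\|f-\eta\|^2/(2n)$. A different parameter is needed, because a few informative directions may identify the whole hypothesis.

Let $\Lambda_B(\Sigma)$ be the sum of the $\min(B,n)$ largest eigenvalues of $\Sigma$.

**Definition 3 (Hidden radius).** A prior is *$t$-spread* if every closed ball of radius $t$ has mass at most $3/4$. With $\sup\emptyset=0$, define
$$\rho(B,s)=\sup\{t\ge0:\text{some $t$-spread prior has }\Lambda_B(\Sigma_\pi)\le s^2\}.$$

**Theorem 2 (Well-specified error).** The following hold for every class $\mathcal H$ and every integer $B\ge1$.

(a) Let $t<\rho(B,1/10)$ and let the noise be standard Gaussian. For every learner with $B$ bags, even with real weights, some $\eta\in\mathcal H$ has $\Pr(\|f-\eta\|\le t)\le0.8$.

(b) Some learner with $O((B+d^2)\log n)$ bags, each of size at least $n/2$, returns $h\in\mathcal H$ such that
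$$\|h-\eta\|\le2\rho(B,Cd)+3n^{-3}$$
with probability at least $0.9$, for every $\eta\in\mathcal H$ and every noise satisfying (1).

(c) If $\mathcal H$ is star-shaped about some point, then $\rho(B,Cd)\le10Cd\,\rho(B,1/10)$.

The two bounds thus involve the same quantity at noise levels differing by a factor $O(d)$. Part (c) turns this into a factor $O(d)$ in the error whenever the model's output can be scaled down, as it can for additive models, regression trees and networks.

Part (b) covers binary labels. For bags chosen in advance, as in [1], the lower bound extends to them too.

**Proposition 2 (Binary labels).** Let $\mathcal H\subseteq[-\frac12,\frac12]^n$, and let the labels be independent signs with mean vector $\eta\in\mathcal H$. Suppose $t<\rho\big(B,1/(15\sqrt{\log(n+1)})\big)$. For every possibly randomized learner with $B$ nonadaptive bags, some $\eta\in\mathcal H$ has $\Pr(\|f-\eta\|\le t)\le0.85$.

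## 5 Examples

We apply the theorems to four classes. Each has $d=\operatorname{polylog}n$, as can be seen by discretizing its parameters.

- **Thresholds:** the vectors $(\mathbf 1[i\le j])_{i\le n}$ for $0\le j\le n$.
- **Trees:** axis-aligned regression trees with a fixed bound, at least three, on the number of leaves, and leaf values in $[-1,1]$. The number of features is fixed, and one feature takes $n$ distinct values.
- **One active cell:** a feature cross has $p\ge16$ cells of equal size, and a hypothesis is $\theta\in[-1,1]$ times the indicator of one cell.
- **Networks:** the feature vectors are the $n=2^k$ points of $\{0,1\}^k$. A hypothesis has one hidden layer of $k$ ReLU units, parameters in $[-4k,4k]$, and predictions in $[-1,1]$.

**Corollary 1.** Use square loss, with $Cd^2/n\le\epsilon\le1/40$. For one active cell, assume also $\epsilon\le1/(9p)$. Up to factors polylogarithmic in $n$, the following numbers of bags are necessary and sufficient.

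| Class | Well-specified | Agnostic |
|---|---|---|
| Thresholds | $1$ | $1$ |
| Trees | $1+1/(n\epsilon^2)$ | $1/(n\epsilon^2)+1/\sqrt\epsilon$ |
| One active cell | $1+p/(n\epsilon)$ | $p/(n\epsilon)+\sqrt p$ |
| Networks | $1/\epsilon$ | $1/\epsilon+\sqrt n$ |

Moreover:

(i) Nonadaptive learners need $\Omega(1/(n\epsilon^2))$ bags for well-specified thresholds.

(ii) Uniformly random bags must number $\Omega(1/\epsilon)$ for well-specified trees.

(iii) Learners that output a member of $\mathcal H$ need $\Omega(p/\log p)$ bags for one active cell in the agnostic case.

For well-specified trees, the optimal risk $1/\sqrt{nB}$ is the geometric mean of the supervised rate $1/n$ and the random-bag rate $1/B$. For networks, the supervised rate requires $n/\operatorname{polylog}n$ bags however they are chosen. So lossless learning from few bags does not extend from additive models to even these small networks. Part (iii) shows that training the model itself can require almost quadratically more bags than competing with it.

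## 6 Conclusion

Covariance spectra of priors determine how many aggregate labels a model needs, and kernel bags attain the resulting bounds. Three limitations remain. The results concern in-sample risk, and their dependence on $d$ is not matched. The lower bounds for adaptive learners use Gaussian labels, while the binary lower bound covers only nonadaptive bags. Finally, the algorithms enumerate a net of the class, so they are not computationally efficient in general.

## A Societal Impact

These bounds can help a platform avoid releasing more totals than a model needs. Large bags do not by themselves guarantee privacy, since overlapping totals can be subtracted from one another. A formal privacy guarantee requires a separate mechanism, such as randomizing the labels before aggregation.

## B Auxiliary Results

Let $0\preceq Q\preceq I$, and let $\Gamma$ and $G$ be as in Algorithm 1.

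Under (1), the inequality of [17] says that $\|\xi\|_Q^2\le\operatorname{tr}Q+2\sqrt{x\operatorname{tr}Q^2}+2x\|Q\|$ with probability at least $1-e^{-x}$. Hence
$$\Pr\big(\|\xi\|_Q^2>2\operatorname{tr}Q+3x\big)\le e^{-x}. \tag{2}$$

For fixed $x$ and $0<\gamma<1$, the quantity $\|\Gamma^\top x\|^2/b$ lies in $(1\pm\gamma)\|x\|^2$ except with probability $2e^{-b\gamma^2/12}$ [18]. By polarization, for fixed $x,x'$,
$$\Big|\tfrac1b\langle\Gamma^\top x,\Gamma^\top x'\rangle-\langle x,x'\rangle\Big|\le\gamma\|x\|\|x'\| \tag{3}$$
except with probability $4e^{-b\gamma^2/12}$.

For a unit vector $a$, the vector $\Gamma a$ satisfies (1). Applying (2) with $x=3b$ on a $\frac12$-net of the unit sphere, of size at most $5^b$, gives
$$\Pr\big(\|G\|^2>36(b+\operatorname{tr}Q)\big)\le e^{-b}. \tag{4}$$

Ky Fan's principle states that, for $\Sigma\succeq0$,
$$\Lambda_B(\Sigma)=\max_{Q\in\mathcal Q_B}\operatorname{tr}(Q\Sigma),\qquad\mathcal Q_B=\{Q:0\preceq Q\preceq I,\ \operatorname{tr}Q\le B\}. \tag{5}$$

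Since $\mathbb E\|\xi\|^2\le n$, we have $\|\xi\|\le n^2$ except with probability $n^{-3}<0.02$. On that event $\|y\|_1\le2n^{5/2}\le n^3$, so Proposition 1 applies. We assume this event in both upper bounds.

**Lemma 2.** Let $y=\mu+v+\omega$, where $\mu$ is fixed, $\omega\sim N(0,\nu^2I)$, and $v$ is finitely supported and independent of $\omega$. Let $Z$ be the transcript of $B$ adaptive real-weighted sums, including the learner's randomness. Let $\mathbb P_0$ be its law when $v=0$. Then
$$\operatorname{TV}\big(\operatorname{law}(v,Z),\ \operatorname{law}(v)\otimes\mathbb P_0\big)\le\frac{\sqrt{\Lambda_B(\mathbb Evv^\top)}}{2\nu}.$$
If $\Pi$ projects onto the span of the queries, then $\mathbb E\|\Pi\omega\|^2\le B\nu^2$. Given $(v,Z)$, the vector $\Pi\omega$ is determined and $(I-\Pi)\omega$ is a centered Gaussian.

*Proof.* Orthonormalize the queries as they are made, discarding redundant ones, to obtain $a_1,a_2,\dots$. By induction and rotational invariance, given $v$ and the past, the unmeasured component of $\omega$ is an isotropic centered Gaussian on the unmeasured subspace. In particular, $\langle a_j,y-\mu\rangle$ is conditionally $N(\langle a_j,v\rangle,\nu^2)$. This proves the claims about $\omega$.

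Write $\mathbb P_v$ for the law of $Z$ given $v$. The chain rule gives
$$\operatorname{KL}(\mathbb P_0\|\mathbb P_v)=\mathbb E_0\|\Pi v\|^2/(2\nu^2). \tag{6}$$
The law of $\Pi$ under $\mathbb P_0$ does not involve $v$. Average over $v$, then apply (5) and Pinsker's inequality. ∎

## C Proof of Theorem 1

**Lemma 3.** Let $S$ be finite, and let $\pi$ maximize $\operatorname{tr}\Sigma_\pi^{1/2}$ among priors on $S$. Denote its mean, covariance and objective value by $\mu,\Sigma,\tau_S$. For every $h\in S$, the vector $u=h-\mu$ lies in the range of $\Sigma$, and
$$u^\top\Sigma^{-1/2}u\le\tau_S,$$
with equality on the support of $\pi$.

*Proof.* The prior $(1-\beta)\pi+\beta\delta_h$ has covariance $(1-\beta)(\Sigma+\beta uu^\top)$. Its objective is $\sqrt{1-\beta}$ times the nuclear norm of the matrix $[\Sigma^{1/2},\sqrt\beta\,u]$.

Let $\Pi_\Sigma$ project onto the range of $\Sigma$, and suppose $u^\perp=u-\Pi_\Sigma u\ne0$. Pairing with $[\Pi_\Sigma,u^\perp/\|u^\perp\|]$, which has operator norm one, shows that the nuclear norm is at least $\tau_S+\sqrt\beta\|u^\perp\|$. For small $\beta$ this contradicts optimality.

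Thus $u$ is in the range, and we may differentiate there. The derivative at $\beta=0$ is $\frac12(u^\top\Sigma^{-1/2}u-\tau_S)$, which must be nonpositive. Equality on the support follows from $\mathbb E_\pi u^\top\Sigma^{-1/2}u=\tau_S$. ∎

*Proof of Lemma 1.* By Lemma 3 and Cauchy–Schwarz, $(h-\mu)(h-\mu)^\top\preceq\tau_S\Sigma^{1/2}$. Therefore
$$(h-f)(h-f)^\top\preceq2\tau_S\Sigma^{1/2}+2(\mu-f)(\mu-f)^\top=:r^2Q_1.$$
Since $\tau_S\le\tau(2r)$ and $\|\mu-f\|\le r$, the matrix $Q_1$ satisfies the required trace bound. Also, $u=h-f$ is in its range and $u^\top Q_1^{-1}u\le r^2$.

Obtain $Q$ by replacing each eigenvalue $\lambda$ of $Q_1$ with $\min(\lambda,1)$. Then $u^\top Q^{-1}u\le u^\top Q_1^{-1}u+\|u\|^2\le2r^2$. Take $x_h=Q^{-1/2}u$. ∎

### C.1 Upper Bound

Choose the constant in the theorem so that $t^2\ge C_2L$. For large $C_2$ we have $\gamma\le1/2$.

**A good event.** Every iterate belongs to a deterministic subset of $[-1,1]^n$ of size at most $(|\mathcal H_0|+1)^T\le e^{dT}$. Fix a choice of $Q(f,r)$ for every possible iterate and radius. Require, for all of them and all $h\in\mathcal H_0$,
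$$|\langle h-f,\xi\rangle|\le\sqrt{2L}\,\|h-f\|,\qquad\|\xi\|_Q^2\le2\operatorname{tr}Q+3L\le3q. \tag{7}$$
By (1) and (2), each requirement fails with probability at most $2e^{-L}$.

At each call to Algorithm 1, put $z=y-\psi'(f)$. Require $\|G\|^2\le36q$, and require (3) for all pairs among $Q^{1/2}z$, $Q^{1/2}\xi$ and the vectors $x_h$. Given $\xi$ and the past, these vectors are fixed and $\Gamma$ is fresh. So each requirement fails with probability at most $4e^{-L}$.

There are $e^{O(d\log n)}$ requirements in total. For large $C_1$, all of them and the conclusion of Proposition 1 hold with probability at least $0.9$. Work on this event, and write $\bar z=\eta-\psi'(f)$.

**The gain of a midpoint step.** We have $w=\Gamma^\top Q^{1/2}z+e$ with $\|e\|\le\sqrt b$. By (3), $\|z\|_Q\le\sqrt2(s+1)$. For $u=h-f$, equations (3) and (7) give
$$\Big|\tfrac1b\langle\Gamma^\top x_h,w\rangle-\langle u,\bar z\rangle\Big|\le2\gamma r(s+1)+2r+\sqrt{2L}\,r\le2\gamma r(s+\sqrt q).$$
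The last step uses $2\gamma\sqrt q\ge2\sqrt{12L}\ge3+\sqrt{2L}$.

The true gain $\Delta(h)=\Phi(f)-\Phi((f+h)/2)$ equals $\frac12\langle u,\bar z\rangle$ minus the sum in step 2. With $E_r=\gamma r(s+\sqrt q)$, it follows that
$$\Delta(h)-2E_r\le P_{r,h}\le\Delta(h). \tag{8}$$

**The gain of a residual step.** Suppose $s\ge16\sqrt q$. By (3) and (7),
$$\|G^\top\xi+e\|\le\sqrt{4.5\,bq}+\sqrt b\le4\sqrt{bq}\le\|w\|/4.$$
Since $G^\top\bar z=w-G^\top\xi-e$ and $\|G\|^2\le36q$,
$$\langle v_r,\bar z\rangle\ge\frac34\cdot\frac{\|w\|^2}{36q},\qquad\|v_r\|^2\le\frac{\|w\|^2}{36q}.$$
Using $\psi''\le1$, we obtain
$$\Phi(f)-\Phi(f+v_r)\ge\langle v_r,\bar z\rangle-\tfrac12\|v_r\|^2\ge J_r. \tag{9}$$
By (8) and (9), no step of the algorithm increases $\Phi$.

**One of the two gains is large.** Let $h^*$ minimize $\Phi$ on $\mathcal H_0$, and suppose the gap $D=\Phi(f)-\Phi(h^*)$ is at least $t^2/2$. We claim that
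$$\max(4P,J)\ge D. \tag{10}$$

Let $r$ be the smallest radius in $\mathcal R$ with $r\ge\|h^*-f\|$, and put $\Delta=\Delta(h^*)$. Strong convexity gives $\Delta\ge D/2+\alpha\|h^*-f\|^2/8$. Hence
$$D\le2\Delta,\qquad r^2\le\max(t^2,4\|h^*-f\|^2)\le32\Delta/\alpha.$$
Lemma 1 and Definition 2 give $q\le2b+\min(32\kappa_1r^2,8\kappa_2^2)$. Put $\delta=408/C_2$. The choice of $b$ and the bound $r^2\ge C_2L$ imply
$$\gamma^2q\le24L+\frac{384r^2}{C_2}\le\delta r^2,\qquad\frac{\gamma^2q}{b}\le\frac{24}{C_2}+\frac{96}{C_2^2}\le\delta.$$
We take $C_2$ large enough that $\delta$ is small in terms of $\alpha$.

If $E_r\le\Delta/4$, then (8) gives $P\ge\Delta/2\ge D/4$, which proves (10).

Suppose instead that $E_r>\Delta/4$. If $s<16\sqrt q$, then $E_r\le17\sqrt\delta\,r^2\le544\sqrt\delta\,\Delta/\alpha\le\Delta/4$, a contradiction. Thus $s\ge16\sqrt q$, and so $\Delta/4<2\gamma rs$. Consequently,
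$$J_r=\frac{bs^2}{144q}\ge\frac{b}{\gamma^2q}\cdot\frac{\Delta^2}{144\cdot64\,r^2}\ge\frac{\alpha\Delta}{144\cdot2048\,\delta}\ge2\Delta\ge D.$$
This proves (10).

**Completion.** While $D\ge t^2/2$, each round either returns a vector with risk at most $\Phi(h^*)$ or reduces the gap to at most $3D/4$. The function $\Phi$ is $2n^2$-Lipschitz on $[-1,1]^n$, so the initial gap is at most $2n^3$. The output therefore has gap at most $t^2/2$.

The Lipschitz bound also gives $\Phi(h^*)\le\inf_{\mathcal H}\Phi+2/n$. Hence the excess risk is at most $t^2/n=\epsilon$. The number of bags is $O(T|\mathcal R|\,b\log n)=O(b\log^3n)$, as claimed. ∎

### C.2 Lower Bound

Suppose $\kappa_1(t)+\kappa_2(t)>1000B$. Then there are $r\ge t\ge1$ and a finite $S\subseteq\mathcal H$ of diameter at most $r$ such that
$$\text{(I)}\quad\tau_S\ge25r^2\sqrt B\qquad\text{or}\qquad\text{(II)}\quad\tau_S\ge375\,rB.$$
Set $\sigma=0$ in case (I), and $\sigma=r/\sqrt B$ otherwise. Let $\nu^2=1+\sigma^2$ and $a=\nu/(10\sqrt B)$.

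Take $\pi,\mu,\Sigma$ from Lemma 3. Independently draw $h\sim\pi$, $\zeta\sim N(0,\sigma^2I)$ and $\xi\sim N(0,I)$. Define
$$u=h-\mu,\qquad v=a\Sigma^{-1/2}u,\qquad\eta=\mu+v+\zeta.$$
Then $\|u\|\le r$, $\mathbb Evv^\top\preceq a^2I$, and $\langle u,v\rangle=a\tau_S$ almost surely.

Let $f$ be the output of a learner with $B$ sums, and put $\phi=f-\mu$. Expanding the squares gives
$$2(\Phi(f)-\Phi(h))=\|\phi\|^2-\|u\|^2+2\langle u-\phi,v+\zeta\rangle. \tag{11}$$
Apply Lemma 2 with $\omega=\zeta+\xi$, and let $m=(\sigma^2/\nu^2)\Pi\omega$. Consider four events.

1. $\langle u-\phi,\zeta-m\rangle\ge0$. The vector $\zeta-(\sigma^2/\nu^2)\omega$ is a centered Gaussian independent of $(\omega,h,Z)$. By Lemma 2, $\zeta-m$ is therefore a centered Gaussian given $(h,Z)$. This event has probability at least $1/2$.

2. $|\langle\phi,v\rangle|\le5a\|\phi\|$. Under the product law in Lemma 2, Chebyshev's inequality bounds the failure probability by $1/25$. The total variation distance is at most $a\sqrt B/(2\nu)=1/20$. The true failure probability is thus at most $0.09$.

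3. $\|m\|^2\le20\sigma^2B$. Since $\mathbb E\|m\|^2\le\sigma^2B$, this fails with probability at most $0.05$.

4. $\|\eta\|\le n^2$. We have $\tau_S\le\sqrt{n\operatorname{tr}\Sigma}\le n$, so $\sigma\le n/375$. Also $\mathbb E\|\eta\|^2\le2n(1+\sigma^2)$. By Markov's inequality this fails with probability at most $0.04$.

All four hold with probability at least $0.32$. When they do, (11) is at least
$$\begin{aligned}
&\|\phi\|^2-r^2+2a\tau_S-10a\|\phi\|-2r\|m\|-2\|\phi\|\|m\|\\
&\qquad\ge2a\tau_S-2r^2-50a^2-3\|m\|^2\\
&\qquad\ge\frac{\nu\tau_S}{5\sqrt B}-\frac52r^2-61\sigma^2B.
\end{aligned}$$
In case (I), this is at least $\frac52r^2$. In case (II), using $\nu\ge\sigma$, it is at least $(75-\frac52-61)r^2$. In both cases $\Phi(f)-\Phi(h)>t^2$.

By averaging, there is a fixed $\eta$ with $\|\eta\|\le n^2$ on which the learner fails with probability at least $0.32$. So $B$ bags do not suffice. ∎

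## D Proofs of Theorem 2 and Proposition 2

*Proof of Theorem 2(a).* Take a $t$-spread prior with mean $\mu$ and $\Lambda_B(\Sigma_\pi)\le1/100$, and draw $\eta$ from it. An output independent of $\eta$ is within distance $t$ with probability at most $3/4$. By Lemma 2 with $v=\eta-\mu$, the true probability is larger by at most $1/20$. ∎

*Proof of Theorem 2(c).* Contract a prior toward the star center by the factor $\beta=1/(10Cd)$. This multiplies its spread radius by $\beta$ and its covariance by $\beta^2$. ∎

Part (b) requires one kernel that removes a constant fraction of a prior whatever the answers are.

**Lemma 4.** Let $t>\rho(B,s)$, and suppose a prior $\pi$ gives every ball of radius $t$ mass at most $1/2$. There is $Q\in\mathcal Q_B$ such that every set of $\|\cdot\|_Q$-diameter at most $s/3$ has mass less than $23/24$.

*Proof.* Let $h,h',g$ be independent draws from $\pi$. Let $\mathcal W$ be the compact convex set of functions $W:(\operatorname{supp}\pi)^2\to[0,1]$ with $\mathbb EW(h,g)\ge11/12$.

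Fix $W\in\mathcal W$, and let $U=\{h:\mathbb E_gW(h,g)\ge3/4\}$. Markov's inequality gives $\pi(U)\ge2/3$, so $\pi$ conditioned on $U$ is $t$-spread. Since $t>\rho(B,s)$, equation (5) supplies $Q\in\mathcal Q_B$ with
$$\mathbb E\big[\|h-h'\|_Q^2\mid h,h'\in U\big]>2s^2.$$
For $h,h'\in U$, the inequality $xy\ge x+y-1$ on $[0,1]^2$ gives $\mathbb E_gW(h,g)W(h',g)\ge1/2$. Applying the triangle inequality through $g$ yields
$$\|h-h'\|_Q^2\le4\mathbb E_gW(h,g)\|h-g\|_Q^2+4\mathbb E_gW(h',g)\|h'-g\|_Q^2.$$
Averaging over $h,h'\in U$ and using $\pi(U)\ge2/3$, we get
$$\mathbb E\,W(h,g)\|h-g\|_Q^2\ge s^2/6.$$
This expression is bilinear in $W$ and $Q$. By the minimax theorem, one $Q\in\mathcal Q_B$ satisfies the bound for every $W\in\mathcal W$.

If $\pi(A)\ge23/24$, then $\mathbf 1_{A\times A}\in\mathcal W$. So $A$ has $\|\cdot\|_Q$-diameter at least $s/\sqrt6>s/3$. ∎

*Proof of Theorem 2(b).* Set
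$$s=Cd,\qquad t=\rho(B,s)+n^{-3},\qquad b=\lceil C_3(d+B/d)\rceil,\qquad\gamma^2=\frac{C_3d}{4b}.$$
Then $\gamma\le1/2$ and $\gamma^2B\le d^2/4$. Call a pair of hypotheses *far* if their Euclidean distance exceeds $2t$. Start with $S=\mathcal H_0$, and repeat the following while $S$ contains a far pair.

1. Let $\pi$ be the law of a random endpoint of a uniformly chosen far pair in $S$. A ball of radius $t$ contains at most one endpoint of each far pair, so Lemma 4 supplies a matrix $Q=Q(S)$.
2. Run $\mathsf{KernelBags}(Q,b)$ to obtain $w$. Choose $\hat h\in S$ minimizing $\|w-G^\top\hat h\|$.
3. Replace $S$ by $\{h\in S:\|h-\hat h\|_Q\le s/6\}$.

Return any member of the final set.

Each round removes a set of $\pi$-mass more than $1/24$, and so destroys more than $1/24$ of the far pairs. There are initially at most $e^{2d}$ of them. Thus there are at most $R=\lceil48d\rceil$ rounds, using $O(Rb\log n)=O((B+d^2)\log n)$ bags.

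Choose $h^\circ\in\mathcal H_0$ within $n^{-3}$ of $\eta$. It suffices to show that $h^\circ$ survives, because the output is then within $2t+n^{-3}$ of $\eta$.

The state $S$ is determined by the sequence of selected hypotheses. Hence $Q$ belongs to a deterministic family of size at most $e^{dR}=e^{O(d^2)}$. By (1), (2) and a union bound, with probability at least $0.99$,
$$\langle Q(h-h^\circ),\xi\rangle\le C_4d\,\|h-h^\circ\|_Q,\qquad\|\xi\|_Q^2\le2B+C_4d^2$$
for all these $Q$ and all $h\in\mathcal H_0$. For large $C_3$, with probability at least $0.99$, (3) also holds in every executed round for all pairs among $Q^{1/2}\xi$ and the vectors $Q^{1/2}(h-h^\circ)$. Here we condition on $\xi$ and the past, and take a union bound over $e^{O(d)}$ events.

Suppose $h^\circ\in S$, and put $u=\hat h-h^\circ$. Proposition 1 gives $w=G^\top(h^\circ+\xi)+e$ with $\|e\|_\infty\le2$. Optimality of $\hat h$ implies $\|G^\top u\|^2\le2\langle G^\top u,G^\top\xi+e\rangle$. Dividing by $b$ and applying (3),
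$$\tfrac12\|u\|_Q^2\le2\|u\|_Q\big(C_4d+\gamma\|\xi\|_Q+3\big).$$
Since $\gamma\|\xi\|_Q=O(d)$, we get $\|u\|_Q=O(d)$, with a constant independent of $C$. For large $C$ this is at most $s/6$, so $h^\circ$ survives. ∎

*Proof of Proposition 2.* Condition on the learner's randomness. The totals are then $Ay$ for a fixed $A\in\{0,1\}^{B\times n}$.

Let $D$ be a uniformly random subset of $[n]$. Let $z$ consist of independent fair signs on $D$ and zeros elsewhere. Define
$$m=\mathbb E[z\mid D,Az],\qquad M=\mathbb Emm^\top.$$
Jensen's inequality gives $M\preceq I$. A sign with mean $x$ has entropy at most $\log2-x^2/2$, and $Az$ takes at most $(n+1)^B$ values given $D$. Subadditivity of entropy therefore gives $\operatorname{tr}M\le2B\log(n+1)$. Thus $M/(2\log(n+1))\in\mathcal Q_B$.

Fix $\eta\in[-\frac12,\frac12]^n$ and a direction $\theta$. For small $|\beta|$, labels with mean $\eta+\beta\theta$ can be generated by giving them means $2\beta\theta_i$ on $D$ and $2\eta_i$ off $D$. At $\beta=0$ we have $y=z+z'$, where $z'$ is independent of $z$ given $D$. Since $Ay=Az+Az'$, every set $F$ satisfies
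$$\frac{\mathrm d}{\mathrm d\beta}\Pr_{\eta+\beta\theta}(Ay\in F)\Big|_{\beta=0}=2\mathbb E\big[\mathbf 1_F(Ay)\langle\theta,z\rangle\big]=2\mathbb E\big[(\mathbf 1_F(Ay)-\tfrac12)\langle\theta,m\rangle\big].$$
Its absolute value is at most $\|\theta\|_M$, and $M$ does not depend on $\eta$. Integrating along a segment shows that the laws of $Ay$ under any two means $h,\mu$ in the cube are within total variation distance $\|h-\mu\|_M$.

Take a $t$-spread prior with mean $\mu$ and $\Lambda_B(\Sigma_\pi)\le1/(225\log(n+1))$. By (5),
$$\mathbb E_\pi\|h-\mu\|_M\le\sqrt{2\log(n+1)\Lambda_B(\Sigma_\pi)}<0.1.$$
As in Theorem 2(a), the average success probability is at most $0.75+0.1$. ∎

## E Proof of Corollary 1

Put $t=\sqrt{n\epsilon}$.

**Upper bounds in the table.** Suppose $h=c+Az_h$ with $\|z_h\|\le R$ throughout the support of $\pi$. The nuclear norm of a product is at most the product of the Frobenius norms, so $\operatorname{tr}\Sigma_\pi^{1/2}\le R\|A\|_F$.

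A set of thresholds of diameter at most $r$ varies only on a window of at most $r^2$ points. Let the columns of $A$ indicate the dyadic intervals of that window. Each prefix uses $O(\log n)$ intervals and each point belongs to $O(\log n)$ intervals. Hence $\tau(r)=O(r\log n)$.

For trees, use dyadic boxes in the ranks of the features. Each leaf is a disjoint union of polylogarithmically many boxes, and each point belongs to polylogarithmically many boxes. Hence $\tau(\infty)=\widetilde O(\sqrt n)$.

For the other two classes, use $\tau(r)\le r\sqrt p$ and $\tau(r)\le r\sqrt n$. Theorem 1 now gives the agnostic upper bounds, and therefore also the well-specified bound for thresholds.

A $t'$-spread prior has $\operatorname{tr}\Sigma_\pi\ge t'^2/4$. If $\Lambda_B(\Sigma_\pi)\le s^2$, every eigenvalue after the $B$th is at most $s^2/B$. It follows that
$$\rho(B,s)^2\le4\Big(s^2+\frac{s\,\tau(\infty)}{\sqrt B}\Big),\qquad\rho(B,s)^2\le4s^2\Big(1+\frac{\dim\operatorname{span}\mathcal H}{B}\Big).$$
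Theorem 2(b) gives the remaining upper bounds.

**Lower bounds in the table.** Suppose $\mathcal H$ contains $N\ge2$ orthogonal vectors of norm $3t$. Their uniform prior is $\frac32t$-spread and has support of diameter $3\sqrt2\,t$. Its nonzero covariance eigenvalues equal $9t^2/N$, with multiplicity $N-1$.

Well-specified success requires error at most $\sqrt2\,t<\frac32t$, so Theorem 2(a) forces $B=\Omega(N/t^2)$. In the agnostic case, Theorem 1 forces $B=\Omega(N/t^2+\sqrt N)$.

For trees, take scaled indicators of $N=\lfloor n/\lceil9t^2\rceil\rfloor$ disjoint slabs of equal size. For one active cell, take $N=p$. For networks, take the $N=n$ scaled parities. They belong to the class because, for integers $0\le j\le k$,
$$(-1)^j=1-2j_++4\sum_{i=1}^{k-1}(-1)^{i+1}(j-i)_+.$$

**Parts (i) and (ii).** For nonadaptive bags, the law of $\Pi$ does not depend on $\eta$. A successful learner distinguishes any two hypotheses at distance at least $3t$ with total variation at least $0.8$. By (6) and Pinsker's inequality, their difference $u$ must satisfy $\mathbb E\|\Pi u\|^2\ge2$.

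For (i), thresholds spaced $\lceil9t^2\rceil$ apart have $\Omega(n/t^2)$ orthogonal consecutive differences, each of squared norm $O(t^2)$. Summing over them gives $Bt^2=\Omega(n/t^2)$.

For (ii), permutation invariance makes $\mathbb E\Pi$ act as a scalar at most $B/(n-1)$ on vectors with zero sum. The difference of two of the slab hypotheses above then gives $B=\Omega(n/t^2)$.

**Part (iii).** Let $e_1,\dots,e_p$ be the normalized cell indicators, and put $\sigma^2=n/p$. Draw $j^*$ uniformly and set
$$\eta=10\sigma\sqrt{\log p}\;e_{j^*}+\zeta,\qquad\zeta\sim N(0,\sigma^2I).$$
If $B\le p/(100\log p)$, the distance in Lemma 2 is at most $1/2$. The learner thus outputs a nonzero hypothesis on cell $j^*$ with probability at most $1/p+1/2$.

Except with probability $0.02$, we have $\|\eta\|\le n^2$ and $|\langle\zeta,e_j\rangle|\le4\sigma\sqrt{\log p}$ for every $j$. On this event, the indicator of cell $j^*$ has $-\Phi\ge\sigma^2(6\sqrt{\log p}-\frac12)$. The zero hypothesis and all hypotheses on other cells have $-\Phi\le4\sigma^2\sqrt{\log p}$.

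The difference exceeds $\sigma^2=n/p>n\epsilon$. The learner therefore fails with probability greater than $0.4$ on some admissible $\eta$. ∎
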